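\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\meas}{meas}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Weakest Constraint Qualification in Continuous-Time Linear Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Continuous-time linear programs whose constraints may contain a Volterra integral term are considered. For each $1\le r\le\infty$, an explicit condition on the constraint matrices and the slack is shown to be necessary and sufficient for Karush-Kuhn-Tucker multipliers to exist in $L^r$ for all costs and all kernels. For $r=\infty$, the condition is also necessary for each individual kernel outside a meager set. Without the integral term, it says that the Hoffman constant of the active constraints belongs to $L^r$. Strong duality, complementary slackness and converse duality theorems follow.
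\end{abstract}

\section{Introduction}

We study the following linear problem in continuous time:
$$
\begin{array}{ll}
\mbox{minimize} & F(z)=\displaystyle\int_0^T c(t)^\top z(t)\,dt\\
\mbox{subject to} & A(t)z(t)\le b(t)+B(t)\displaystyle\int_0^t K(t,s)z(s)\,ds ~\mbox{ a.e. in } [0,T],\\
& z\in L^\infty([0,T];\R^n).
\end{array}
\eqno{\mathrm{(VLP)}}
$$
The data $A(t)\in\R^{m\times n}$, $B(t)\in\R^{m\times\ell}$, $K(t,s)\in\R^{\ell\times n}$, $b(t)\in\R^m$ and $c(t)\in\R^n$ are measurable and essentially bounded. The matrix $B$ specifies how the past enters the constraints. A sign constraint corresponds to a zero row of $B$, and an equality to two opposite inequalities. The problem with $B=0$ will be called (CLP).

Problems of this kind go back to the bottleneck models of Bellman \cite{bellman}. Duality theorems under sign or algebraic conditions on the data are due to Levinson \cite{levinson}, Grinold \cite{grinold} and Wu \cite{wu}, among others. Reiland \cite{reiland} worked with constraint qualifications and showed that linearity alone does not produce multipliers. For nonlinear problems without an integral term, do Monte and de Oliveira used a full rank condition \cite{monte}, and later conditions of Mangasarian-Fromovitz and constant rank type, which are reviewed in \cite{oliveira}. Recently, Moreira, do Monte and de Oliveira \cite{moreira} introduced AKKT-regularity. It is the weakest condition under which asymptotic Karush-Kuhn-Tucker (KKT) points are KKT points, whereas our question concerns optimal solutions.

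Our starting point is the paper of de Oliveira \cite{oliveira} on (CLP). It provides bounded KKT multipliers when the rows of $A(t)$ with slack at most some $\beta>0$ are uniformly linearly independent (condition $\beta$-FR). Under a weaker condition, $\beta$-RC, it provides multipliers that may violate complementarity. Two topics are left there for future work: constraints with an integral term, and a weaker hypothesis for converse duality.

Here the sufficient conditions of \cite{oliveira} are replaced by an exact one, and both topics are treated. For $1\le r\le\infty$ we define a condition (R$_r$), which involves only $A$, $B$ and the slack of the reference point, and we prove the following.
\begin{enumerate}
\item[(i)] Under (R$_r$), optimality implies the KKT conditions with a multiplier in $L^r$, whatever the kernel and the cost (Theorem \ref{suff}).
\item[(ii)] If (R$_r$) fails, this implication fails for some kernel and some cost (Theorem \ref{nec}).
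\item[(iii)] If (R$_\infty$) fails, then for every kernel outside a meager set there is a cost for which the point is optimal and has no bounded multiplier (Theorem \ref{generic}).
\end{enumerate}
Thus (R$_r$) is a weakest constraint qualification in the sense introduced by Gould and Tolle \cite{gould} in finite dimensions. For (CLP), it reduces to $r$-integrability of the Hoffman constant \cite{hoffman} of the active constraints, and nearly active constraints play no role. They do matter when there is an integral term, and (R$_r$) says exactly how.

The closest results to (i) belong to optimal control with mixed constraints. Dmitruk and Osmolovskii \cite{dmitruk} treat Volterra equations under positive-linear independence. For differential equations, Clarke and de Pinho \cite{clarke} use the bounded slope condition, and Li and Ye \cite{liye} combine calmness with a weak basic constraint qualification. Inequality (\ref{slope}) below is a polyhedral relative of the bounded slope condition, and its use together with Gronwall's inequality comes from that literature. Becerril and Cortez \cite{becerril}, for a single mixed constraint, handle a nonregular initial instant by truncation and observe that the two endpoints behave differently. Both features reappear here. These works allow nonlinear data and give sufficient conditions. To our knowledge, the converses (ii) and (iii) are new, as is the exact condition needed to make (i) match them. The theorems of \cite{levinson,grinold,wu} exploit special properties of a given kernel and are not contained in ours.

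Section \ref{prelim} contains the definitions and some lemmas. Statements (i)--(iii) are proved and illustrated in Section \ref{optim}, and duality is the subject of Section \ref{duality}. Section \ref{concl} has some closing remarks.

\section{Preliminaries}\label{prelim}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $e_j$ for the coordinate vectors, and $\alpha^\pm=\max\{\pm\alpha,0\}$. The rows of $A(t)$ are $a_i(t)^\top$, $i\in I=\{1,\dots,m\}$. The argument $t$ is often omitted. A \emph{kernel} is a bounded measurable $\R^{\ell\times n}$-valued function on $\{0\le s\le t\le T\}$. It defines the mutually adjoint operators
$$
(\cK h)(t)=\int_0^tK(t,s)h(s)\,ds,\qquad (\cK^*q)(s)=\int_s^TK(t,s)^\top q(t)\,dt.
$$

Let $\Omega$ be the feasible set of (VLP), let $\bar z\in\Omega$, and let $y=b+B\cK\bar z-A\bar z\ge0$ be its slack. In the variable $h=z-\bar z\in L^\infty$, the problem becomes
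$$
\mbox{minimize }\int_0^Tc^\top h\,dt\quad\mbox{subject to}\quad Ah\le y+B\cK h~\mbox{ a.e.}
\eqno{\mathrm{P}(K,c)}
$$
From now on $A$, $B$ and $y$ are fixed, while $K$ and $c$ may vary. In terms of (VLP), a change of $K$ is accompanied by the change of $b$ that preserves the slack of $\bar z$. Set
$$
I_\beta(t)=\{i\in I:y_i(t)\le\beta\}\quad(\beta\ge0),\qquad U(t)=\{u\in\R^m_+:y(t)^\top u=0\}.
$$

\begin{definition}
A multiplier of $\mathrm P(K,c)$ is a function $u\in L^1([0,T];\R^m)$ such that
\begin{equation}\label{kkt}
c+A^\top u-\cK^*(B^\top u)=0\quad\mbox{and}\quad u(t)\in U(t)\quad\mbox{a.e. in }[0,T].
\end{equation}
A kernel $K$ is $r$-qualified if $\mathrm P(K,c)$ has a multiplier in $L^r$ for every $c\in L^\infty$ for which $h=0$ is optimal.
\end{definition}

If a multiplier exists, then $0$ is optimal, because every feasible $h$ satisfies $\int c^\top h=\int u^\top(B\cK h-Ah)\ge-\int u^\top y=0$.

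Let $D$ be the set of instants $t$ at which the system $a_i(t)^\top d\le0$, $i\in I_0(t)$, has a nonzero solution, and let
$$
\tau=\max\{t\in[0,T]:\meas(D\cap[0,t])=0\},\qquad \hat B=\one_{(\tau,T]}B.
$$
So $\tau$ is the first instant after which the active constraints leave room to move. For $u\in U(t)$, put
\begin{align*}
\mu(t,u)&=\min\{|v|:v\in U(t),\ A^\top v=A^\top u,\ \hat B^\top v=\hat B^\top u\},\\
\kappa(t)&=\sup\{\mu(t,u):u\in U(t),\ |A^\top u|\le1\}\in[0,\infty].
\end{align*}

\begin{definition}
Let $1\le r\le\infty$. Condition (R$_r$) holds at $\bar z$ if
\begin{enumerate}
\item[(a)] $\kappa\in L^r([0,T])$, and
\item[(b)] for every $\theta\in(\tau,T)$ there is $M>0$ such that, for a.e. $t\in[\theta,T]$,
\begin{equation}\label{slope}
|B(t)^\top u|\le M\big(|A(t)^\top u|+y(t)^\top u\big)\quad\forall u\in\R^m_+.
\end{equation}
\end{enumerate}
\end{definition}

The constant $M$ may grow arbitrarily fast as $\theta\downarrow\tau$. If $B=0$, part (b) is automatic and $\kappa(t)$ is the Hoffman constant of the active constraints, that is, the least $C$ such that
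$$
\dist\big(h,\{d:a_i^\top d\le0,\ i\in I_0(t)\}\big)\le C\Big(\sum_{i\in I_0(t)}[(a_i^\top h)^+]^2\Big)^{1/2}\quad\forall h\in\R^n.
$$
Indeed, the two sides are the support functions of $\{p\in A^\top U(t):|p|\le1\}$ and of $\{A^\top v:v\in U(t),\ |v|\le C\}$.

All questions of measurability are settled by the following facts \cite[Chapters 2 and 6]{dries}. A set described by polynomial inequalities and quantifiers over real variables is semialgebraic. A semialgebraic subset of $\R^k\times\R^j$ contains the graph of a semialgebraic, hence Borel, map defined on its projection to $\R^k$. Each pointwise requirement below has such a description in terms of the values at $t$ of finitely many measurable functions. Hence $D$ and $\kappa$ are measurable, and all pointwise choices can and will be made measurably.

In particular, we fix a measurable function $d$ on $D$ with
\begin{equation}\label{dir}
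|d(t)|=1,\qquad d(t)^\top A(t)^\top u\le0\quad\forall u\in U(t).
\end{equation}
If $\tau<T$, we also fix $T=\theta_1>\theta_2>\cdots$ with $\theta_j\to\tau$ such that every set $D_j=D\cap(\theta_{j+1},\theta_j)$ has positive measure. This is possible by the definition of $\tau$.

The first two lemmas are finite-dimensional. We denote by $Q(t)$ the polyhedral cone $\{(A^\top u,\hat B^\top u):u\in U(t)\}$.

\begin{lemma}\label{kappa}
Fix $t\in[0,T]$.
\begin{enumerate}
\item[(i)] $\kappa(t)=\infty$ if and only if some $w\in U(t)$ has $A^\top w=0$ and $\hat B^\top w\ne0$. In particular, $\kappa$ is finite on $[0,\tau]$.
\item[(ii)] If $\kappa(t)<\infty$, then $\mu(t,u)\le\kappa|A^\top u|$ and $|\hat B^\top u|\le|B|\,\kappa\,|A^\top u|$ for all $u\in U(t)$.
\item[(iii)] If $\kappa(t)<\infty$, there are $v\in U(t)$ and $\eta\in\R^\ell$ with $|A^\top v|\le1$, $|\eta|\le1$ and $\mu(t,v)\ge\kappa(t)/2$, such that
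\begin{equation}\label{expose}
\eta^\top\hat B^\top u>\eta^\top\hat B^\top v
\end{equation}
for every $u\in U(t)$ with $A^\top u=A^\top v$ and $\hat B^\top u\ne\hat B^\top v$.
\item[(iv)] If $\kappa(t)>k$, there are $v\in U(t)$ and $\eta\in\R^\ell$ with $|A^\top v|\le1$ and $|\eta|\le1$, such that (\ref{expose}) holds for every $u\in U(t)$ with $A^\top u=A^\top v$ and $|u|\le k$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\mu(t,\cdot)$ is positively homogeneous, and $|\hat B^\top u|\le|B|\mu(t,u)$. This gives (ii) and the ``if'' part of (i). If there is no $w$ as in (i), then $|q|\le C|p|$ for all $(p,q)\in Q(t)$ and some $C$, since $Q(t)$ is a closed cone. By Carath\'eodory's theorem, each point of $Q(t)$ is a nonnegative combination of linearly independent generators. There are finitely many such families, so $\mu(t,u)\le C'|(A^\top u,\hat B^\top u)|$ for some $C'$. Hence $\kappa(t)<\infty$.

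For (iii), take $v_0\in U(t)$ with $|A^\top v_0|\le1$ and $\mu(t,v_0)\ge\kappa/2$, and let $p=A^\top v_0$. The polyhedron $Q_p=\{q:(p,q)\in Q(t)\}$ is bounded by (ii). The function
$$
q\mapsto\min\{|u|:u\in U(t),\ A^\top u=p,\ \hat B^\top u=q\}
$$
is convex on $Q_p$, so it attains its maximum at a vertex $\bar q$. Choose $v\in U(t)$ with $(A^\top v,\hat B^\top v)=(p,\bar q)$, and choose $\eta$ in the unit ball so that $\bar q$ is the only minimizer of $\eta^\top q$ on $Q_p$.

For (iv), take $v\in U(t)$ with $|A^\top v|\le1$ and $\mu(t,v)>k$. The compact convex set $\{\hat B^\top u:u\in U(t),\ A^\top u=A^\top v,\ |u|\le k\}$ does not contain $\hat B^\top v$. Strict separation gives $\eta$; if the set is empty, take $\eta=0$.
\end{proof}

\begin{lemma}\label{primal}
Fix $t$, $M>0$ and $x\in\R^\ell$. The system
\begin{equation}\label{cover}
|g|\le M,\qquad A(t)g\le My(t)+B(t)x
\end{equation}
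has a solution $g$ if and only if $-x^\top B^\top u\le M(|A^\top u|+y^\top u)$ for all $u\ge0$. Consequently, (\ref{slope}) holds a.e. in $[\theta,T]$ for some $M$ if and only if, for each $x\in\{\pm e_1,\dots,\pm e_\ell\}$, there is $M$ for which (\ref{cover}) is solvable a.e. in $[\theta,T]$.
\end{lemma}

\begin{proof}
Solvability means that $My+Bx$ lies in the closed convex set $\{Ag:|g|\le M\}+\R^m_+$. The infimum of a linear form $u$ on this set is $-M|A^\top u|$ if $u\ge0$, and $-\infty$ otherwise. The separation theorem gives the first assertion, and the second follows coordinate by coordinate.
\end{proof}

\begin{lemma}\label{picard}
Let $\Phi$ map $L^\infty([t_0,t_1];\R^n)$ into itself, and suppose that, for some integrable $\lambda\ge0$ and all $f,g$,
$$
|\Phi f(t)-\Phi g(t)|\le\int_{t_0}^t\lambda\,|f-g|\,ds\quad\mbox{a.e.}
$$
Then $\Phi$ has a fixed point. The same holds with $\int_t^{t_1}$ in place of $\int_{t_0}^t$.
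\end{lemma}

\begin{proof}
By induction, $\Phi^j$ has Lipschitz constant at most $\|\lambda\|_1^j/j!$. So some iterate of $\Phi$ is a contraction.
\end{proof}

The last two lemmas serve to prove necessity. Let $E\subset[0,T]$ and $S\subset D$ be disjoint measurable sets such that $S$ precedes $E$, meaning that $s\le t$ for all $s\in S$, $t\in E$. Let $\xi:E\to\R^\ell$ be bounded and measurable. We say that $K$ \emph{contains the block} $(E,S,\xi)$ if
\begin{equation}\label{block}
K(t,s)=\one_E(t)\one_S(s)\,\xi(t)d(s)^\top\quad\mbox{whenever }s\in E\cup S.
\end{equation}

\begin{lemma}\label{blocklemma}
Let $K$ contain the block $(E,S,\xi)$, and let $c=\gamma d$ on $S$ for a constant $\gamma$. Then every multiplier $u$ of $\mathrm P(K,c)$ satisfies $A^\top u=-c$ a.e. in $E$. If $\meas S>0$, it also satisfies $\int_E\xi^\top B^\top u\,dt\le\gamma$.
\end{lemma}

\begin{proof}
By (\ref{block}), $\cK^*(B^\top u)$ vanishes on $E$ and equals $d\int_E\xi^\top B^\top u\,dt$ on $S$. The first assertion follows from (\ref{kkt}). For the second, multiply (\ref{kkt}) by $d^\top$ on $S$ and use (\ref{dir}).
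\end{proof}

\begin{lemma}\label{move}
Suppose that $\kappa\in L^1$ and that $K$ is $r$-qualified for some $r$. If $S\subset D$ has positive measure, there is $h\in L^\infty$ with $Ah\le y+B\cK h$ a.e. and $\int_Sd^\top h\,ds>0$.
\end{lemma}

\begin{proof}
Otherwise $0$ is optimal for $c=-\one_Sd$, so there is a multiplier $u$. The function $p=A^\top u=\one_Sd+\cK^*(B^\top u)$ is bounded. With $\Lambda=\|K\|_\infty\|B\|_\infty$, Lemma \ref{kappa}(ii) gives
$$
|p(t)-\one_S(t)d(t)|\le\Lambda\int_t^T\kappa|p|\,ds\quad\mbox{a.e. in }(\tau,T].
$$
Let $t_1>\tau$ be the essential supremum of $S$. Gronwall's inequality yields $p=0$ a.e. in $[t_1,T]$. By (\ref{dir}), for a.e. $t\in S$,
$$
1\le d(t)^\top(d(t)-p(t))\le\Lambda\int_t^{t_1}\kappa|p|\,ds.
$$
This is impossible for $t$ close to $t_1$.
\end{proof}

\section{Optimality Conditions}\label{optim}

We show first that (R$_r$) is sufficient and then that it is necessary. Comparisons with \cite{oliveira} and examples close the section.

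\begin{theorem}\label{suff}
Let $1\le r\le\infty$ and let (R$_r$) hold at $\bar z\in\Omega$. Then $\bar z$ is optimal for (VLP) if and only if (\ref{kkt}) has a solution $u\in L^r([0,T];\R^m)$. In that case $u$ can be chosen so that, with $\Lambda=\|K\|_\infty\|B\|_\infty$,
\begin{equation}\label{bound}
|u(t)|\le\sqrt n\,\|c\|_\infty\,\kappa(t)\exp\Big(\sqrt n\,\Lambda\int_t^T\kappa\,ds\Big)\quad\mbox{a.e. in }[0,T].
\end{equation}
\end{theorem}

\begin{proof}
We have seen that a multiplier implies optimality. So let $0$ be optimal for $\mathrm P(K,c)$. Steps 1--3 construct $u$ on $(\tau,T]$ and are skipped if $\tau=T$. In Steps 1 and 2 we fix $\theta\in(\tau,T)$, put $J=[\theta,T]$, take $M$ from (\ref{slope}), and extend functions on $J$ by zero.

\medskip
\emph{Step 1: removal of the inactive constraints.} We claim that $\int_Jc^\top h\,dt\ge0$ for every $h\in L^2(J;\R^n)$ such that
\begin{equation}\label{lin}
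(Ah-B\cK h)_i(t)\le0,\quad i\in I_0(t),\quad\mbox{a.e. in }J.
\end{equation}
By Lemma \ref{primal}, there are measurable $g_j^\pm$ on $J$ with $|g_j^\pm|\le M$ and $Ag_j^\pm\le My\pm Be_j$. Define
$$
H(t,x)=\sum_{j=1}^\ell\big(x_j^+g_j^+(t)+x_j^-g_j^-(t)\big),\qquad L=M\sqrt\ell.
$$
Then $H(t,\cdot)$ is $L$-Lipschitz, $H(t,0)=0$, and
\begin{equation}\label{corr}
AH(t,x)\le L|x|\,y+Bx\quad\forall x\in\R^\ell.
\end{equation}
Let $\chi_k$ be the indicator function of $\{t\in J:|h|\le k,\ Ah\le ky+B\cK h\}$. By (\ref{lin}), $\chi_k\to1$ a.e. in $J$. Since $\cK h$ is bounded, Lemma \ref{picard} gives $h_k\in L^\infty(J;\R^n)$ with
$$
h_k=\chi_kh+H(\cdot,x_k),\qquad\mbox{where }x_k=\cK h_k-\chi_k\cK h.
$$
Put $\lambda_k=k+L\|x_k\|_\infty$. By (\ref{corr}), a.e. in $J$,
$$
Ah_k\le\chi_k(ky+B\cK h)+L|x_k|\,y+Bx_k\le\lambda_ky+B\cK h_k.
$$
On $[0,\theta)$ both $h_k$ and $\cK h_k$ vanish. Hence $h_k/\lambda_k$ is feasible, and $\int_Jc^\top h_k\,dt\ge0$. Moreover,
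$$
|h_k-h|(t)\le(1-\chi_k)(|h|+L|\cK h|)(t)+L\|K\|_\infty\int_\theta^t|h_k-h|\,ds.
$$
The first term on the right tends to $0$ in $L^1(J)$. By Gronwall's inequality $h_k\to h$ in $L^1$, and the claim follows.

\medskip
\emph{Step 2: a multiplier on $J$.} Let $\mathcal Q$ be the set of pairs $(p,q)\in L^2(J;\R^n\times\R^\ell)$ with values in $Q(t)$ a.e. It is a closed convex cone, hence weakly closed. By (\ref{slope}), its elements satisfy $|q|\le M|p|$ a.e. Consider the convex cone
$$
\mathcal C=\{(\cK^*q-p)|_J:(p,q)\in\mathcal Q\}\subset L^2(J;\R^n).
$$
If $f=\cK^*q-p$ on $J$ with $(p,q)\in\mathcal Q$, then $|p(t)|\le|f(t)|+M\|K\|_\infty\int_t^T|p|\,ds$. By Gronwall's inequality, $\|p\|_2+\|q\|_2\le C\|f\|_2$ with $C$ independent of $(p,q)$. Weak compactness of bounded sets in $L^2$ now shows that $\mathcal C$ is closed.

Suppose that $c|_J\notin\mathcal C$. Separation gives $h\in L^2(J;\R^n)$ with
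$$
\int_Jc^\top h\,dt<0\le\int_J(q^\top\cK h-p^\top h)\,dt\quad\forall(p,q)\in\mathcal Q.
$$
Take $(p,q)=\one_E(A^\top e_i,B^\top e_i)$, where $E$ is any measurable subset of $\{t\in J:y_i(t)=0\}$. This shows that $h$ satisfies (\ref{lin}), which contradicts Step 1.

Hence $c=\cK^*q-p$ on $J$ for some $(p,q)\in\mathcal Q$, and in particular $p$ is bounded. By Lemma \ref{kappa}(ii), we can choose $u_\theta(t)\in U(t)$ with $A^\top u_\theta=p$, $B^\top u_\theta=q$ and $|u_\theta|\le\kappa|p|$. Then $u_\theta$ satisfies (\ref{kkt}) on $J$, and $|p(t)|\le\|c\|_\infty+\Lambda\int_t^T\kappa|p|\,ds$. Therefore
\begin{equation}\label{dom}
|u_\theta(t)|\le\|c\|_\infty\,\kappa(t)\exp\Big(\Lambda\int_t^T\kappa\,ds\Big)\quad\mbox{a.e. in }J.
\end{equation}

\medskip
\emph{Step 3: the limit $\theta\downarrow\tau$.} The right side of (\ref{dom}) is integrable and does not involve $M$ or $\theta$. By the Dunford-Pettis theorem, $u_\theta$ converges weakly in $L^1((\tau,T];\R^m)$ to some $u$ along a sequence $\theta\downarrow\tau$. The inclusion in $U(t)$ and the bound (\ref{dom}) define a closed convex subset of $L^1$, so $u$ satisfies both. The map $u\mapsto A^\top u-\cK^*(B^\top u)$ is linear and bounded on $L^1$. So the equation in (\ref{kkt}) passes to the limit on every $[\theta',T]$ with $\theta'>\tau$, and it holds a.e. in $(\tau,T]$.

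\medskip
\emph{Step 4: extension to $[0,\tau]$.} Almost every $t\le\tau$ lies outside $D$, and then $A^\top U(t)=\R^n$ by Farkas' lemma. Choose $v_j^\pm(t)\in U(t)$ with $A^\top v_j^\pm=\pm e_j$ and $|v_j^\pm|\le\kappa$, and set
$$
V(t,p)=\sum_{j=1}^n\big(p_j^+v_j^+(t)+p_j^-v_j^-(t)\big)\in U(t).
$$
Then $A^\top V(t,p)=p$, $V(t,0)=0$, and $V(t,\cdot)$ is Lipschitz with the integrable constant $\sqrt n\,\kappa(t)$. By Lemma \ref{picard}, there is a bounded $p$ on $[0,\tau]$ with
$$
p(t)=-c(t)+\int_\tau^TK(s,t)^\top B(s)^\top u(s)\,ds+\int_t^\tau K(s,t)^\top B(s)^\top V(s,p(s))\,ds.
$$
Setting $u(t)=V(t,p(t))$ on $[0,\tau]$, we obtain (\ref{kkt}) on all of $[0,T]$. Since $u$ obeys (\ref{dom}) on $(\tau,T]$,
$$
|p(t)|\le\|c\|_\infty\exp\Big(\Lambda\int_\tau^T\kappa\,ds\Big)+\sqrt n\,\Lambda\int_t^\tau\kappa|p|\,ds.
$$
Gronwall's inequality gives (\ref{bound}), and so $u\in L^r$.
\end{proof}

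No part of the hypothesis can be weakened.

\begin{theorem}\label{nec}
Let $1\le r\le\infty$. Every kernel is $r$-qualified if and only if (R$_r$) holds.
\end{theorem}

\begin{proof}
One implication is Theorem \ref{suff}. Assume that every kernel is $r$-qualified. We begin with a construction that will be used twice.

Let $E_1,S_1,E_2,S_2,\dots$ be pairwise disjoint measurable sets, where $S_k\subset D$ has positive measure and precedes $E_k$. On $E=\bigcup_kE_k$, let $\xi(t)\in\R^\ell$ and $v(t)\in U(t)$ be measurable, with $\xi$ and $A^\top v$ bounded and $\sup_k\int_{E_k}|\xi^\top B^\top v|\,dt<\infty$. Put $\gamma_k=\int_{E_k}\xi^\top B^\top v\,dt$ and
$$
K(t,s)=\sum_k\one_{E_k}(t)\one_{S_k}(s)\,\xi(t)d(s)^\top,\qquad c=-\one_EA^\top v+\sum_k\gamma_k\one_{S_k}d.
$$
Both are bounded, and $K$ contains each block $(E_k,S_k,\xi)$. Let $h$ be feasible and let $\alpha_k=\int_{S_k}d^\top h\,ds$. On $E_k$ we have $Ah\le y+\alpha_kB\xi$. Multiplying by $v^\top$ and integrating gives $\int_{E_k}v^\top Ah\,dt\le\alpha_k\gamma_k$, that is, $\int_{E_k\cup S_k}c^\top h\,dt\ge0$. Summation over $k$ shows that $0$ is optimal. So there is a multiplier $u\in L^r$, and by Lemma \ref{blocklemma},
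\begin{equation}\label{forced}
A^\top u=A^\top v\ \mbox{ a.e. in }E,\qquad\int_{E_k}\xi^\top B^\top u\,dt\le\int_{E_k}\xi^\top B^\top v\,dt\quad\forall k.
\end{equation}

\medskip
\emph{Step 1: $\kappa$ is finite a.e.} Suppose not. By Lemma \ref{kappa}(i), $\tau<T$, and for some $j$ the set $E=\{t\ge\theta_j:\kappa(t)=\infty\}$ has positive measure. On $E$ choose $w(t)\in U(t)$ with $A^\top w=0$ and $|B^\top w|=1$. Partition $E$ into infinitely many sets $E_k$ of positive measure. Take $S_k=D_{j+k}$, $\xi=-B^\top w$, and $v=w/\meas E_k$ on $E_k$. Then $\gamma_k=-1$, so (\ref{forced}) gives $\int_{E_k}|B^\top u|\,dt\ge1$ for all $k$. This contradicts $u\in L^1$.

\medskip
\emph{Step 2: $\kappa\in L^r$.} Take $v(t)$ and $\eta(t)$ from Lemma \ref{kappa}(iii). For $K=0$ and $c=-\one_{[0,\tau]}A^\top v$, the point $0$ is optimal, since $v^\top Ah\le v^\top y=0$ for feasible $h$. A multiplier $u\in L^r$ satisfies $A^\top u=A^\top v$ on $[0,\tau]$, where $\hat B=0$. Hence $|u|\ge\mu(t,v)\ge\kappa/2$ there, and $\kappa\in L^r([0,\tau])$.

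Now let $\tau<T$. Take $S_k=D_{2k}$ and $E=(\tau,T]\setminus\bigcup_kS_k$. Assign $t\in E$ to $E_k$ when $k$ is the least index with $t\ge\sup S_k$. Apply the construction with $v$ and $\xi=\eta/(1+|v|)$. By (\ref{expose}) and the first part of (\ref{forced}), $\xi^\top B^\top u\ge\xi^\top B^\top v$ a.e. in $E$, with equality only where $B^\top u=B^\top v$. The second part of (\ref{forced}) forces equality a.e. Thus $|u|\ge\mu(t,v)\ge\kappa/2$ a.e. in $E$, and $\kappa\in L^r(E)$. The same argument applies with $S_k=D_{2k-1}$, and the two resulting sets $E$ cover $(\tau,T]$.

\medskip
\emph{Step 3: inequality (\ref{slope}).} Fix $\theta\in(\tau,T)$ and $x\in\{\pm e_1,\dots,\pm e_\ell\}$. Let $S=D\cap(\tau,\theta)$ and $K(t,s)=\one_{[\theta,T]}(t)\one_S(s)\,x\,d(s)^\top$. Lemma \ref{move} gives a feasible $h$ with $\alpha=\int_Sd^\top h\,ds>0$. On $[\theta,T]$ we have $A(h/\alpha)\le y/\alpha+Bx$. So (\ref{cover}) is solvable a.e. there with $M=\max\{1,\|h\|_\infty\}/\alpha$. Lemma \ref{primal} completes the proof.
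\end{proof}

The kernels in this proof are specially built. For bounded multipliers, however, the same failure occurs for a typical kernel. Given $\rho>0$, let $\mathcal X_\rho$ be the set of kernels with $\|K\|_\infty\le\rho$. With the $L^1$ distance it is a complete metric space.

\begin{theorem}\label{generic}
If (R$_\infty$) fails, then the $\infty$-qualified kernels form a meager subset of $\mathcal X_\rho$ for every $\rho>0$. Hence, for each $K$ in a dense $G_\delta$ subset of $\mathcal X_\rho$, the kernel $K$ is $\infty$-qualified if and only if (R$_\infty$) holds.
\end{theorem}

\begin{proof}
The second assertion follows from the first, Theorem \ref{suff} and Baire's theorem. For the first, we cover the $\infty$-qualified kernels by countably many closed sets with empty interior.

We use the following continuity properties. Let $K_i\to K$ in $\mathcal X_\rho$ and $f_i\to f$ weakly$^*$ in $L^\infty$. Since $\|(\cK_i-\cK)f_i\|_1\le\|K_i-K\|_1\|f_i\|_\infty$, we have $\cK_if_i\to\cK f$ weakly in $L^1$, and likewise for the adjoints. Also, $\cK_i^*q\to\cK^*q$ in $L^1$ for each $q\in L^1$, by dominated convergence.

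\medskip
\emph{Case 1: $\kappa\notin L^\infty$.} If $\tau=T$, let $S^*=\emptyset$. Otherwise choose one of the families $\{D_{2j}\}$, $\{D_{2j-1}\}$ such that $\kappa$ is not essentially bounded outside its union $S^*$. There are pairwise disjoint sets $E_k\subset\{\kappa>k\}\setminus S^*$ of positive measure: choose subsets whose measures decrease at least by a factor $3$ at each step, and remove from each one all the later ones. On $E_k$ take $v$ and $\eta$ from Lemma \ref{kappa}(iv). After shrinking $E_k$, we may assume that $\int_{E_k}|v|\,dt\le2^{-k}$, and that either $E_k\subset[0,\tau]$ or $\inf E_k>\tau$. Put $v=0$ outside $\bigcup_kE_k$.

For each $K\in\mathcal X_\rho$, the cost
$$
c_K=\cK^*(B^\top v)-A^\top v
$$
is bounded and has the multiplier $v\in L^1$. So $0$ is optimal for $\mathrm P(K,c_K)$. Every $\infty$-qualified kernel therefore lies in one of the sets
$$
\mathcal G_j=\{K\in\mathcal X_\rho:\mathrm P(K,c_K)\mbox{ has a multiplier with }\|u\|_\infty\le j\},\quad j\in\mathbb N.
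$$
They are closed, by weak$^*$ compactness and the continuity properties above.

Fix $K\in\mathcal X_\rho$ and $k\ge j$. If $E_k\subset[0,\tau]$, let $S_k=\emptyset$. Otherwise let $S_k$ be a member of the chosen family that precedes $E_k$ and has measure at most $1/k$. Redefine $K(t,s)$ for $s\in E_k\cup S_k$ so that the new kernel $K_k\in\mathcal X_\rho$ contains the block $(E_k,S_k,\rho\eta)$. Then $K_k\to K$ as $k\to\infty$. Since $v=0$ on $S_k$,
$$
c_{K_k}=-A^\top v\ \mbox{ on }E_k,\qquad c_{K_k}=d\int_{E_k}\rho\,\eta^\top B^\top v\,dt\ \mbox{ on }S_k.
$$
Suppose that $K_k\in\mathcal G_j$, with multiplier $u$. By Lemma \ref{blocklemma}, $A^\top u=A^\top v$ a.e. in $E_k$. As $|u|\le k$, inequality (\ref{expose}) holds a.e. in $E_k$. If $E_k\subset[0,\tau]$, it reads $0>0$. Otherwise it contradicts the second assertion of Lemma \ref{blocklemma}. So $K_k\notin\mathcal G_j$, and $\mathcal G_j$ has empty interior.

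\medskip
\emph{Case 2: $\kappa\in L^\infty$, but (b) fails for some $\theta$.} By Lemma \ref{primal}, there is $x\in\{\pm e_1,\dots,\pm e_\ell\}$ such that, for every $j\in\mathbb N$, the set
$$
Z_j=\{t\in[\theta,T]:\mbox{(\ref{cover}) has no solution with }M=j\}
$$
has positive measure. Let $S=D\cap(\tau,\theta)$. Let $\mathcal H_j$ be the set of $K\in\mathcal X_\rho$ for which some $h$ satisfies
$$
\|h\|_\infty\le j,\qquad\rho\int_Sd^\top h\,ds=1,\qquad Ah\le jy+B\cK h\ \mbox{ a.e.}
$$
These sets are closed for the same reasons as before. By Lemma \ref{move} and scaling, they cover the $\infty$-qualified kernels. Given $K\in\mathcal X_\rho$, take $E\subset Z_j$ of arbitrarily small positive measure, and redefine $K(t,s)$ as $\rho\one_S(s)\,x\,d(s)^\top$ for $t\in E$. For the new kernel, any $h$ as above would satisfy $Ah\le jy+Bx$ a.e. in $E$, contrary to $E\subset Z_j$. So $\mathcal H_j$ has empty interior.
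\end{proof}

For the problem studied in \cite{oliveira}, Theorem \ref{nec} takes a simple form.

\begin{corollary}\label{clp}
Let $\bar z$ be feasible for (CLP) and let $1\le r\le\infty$. Every cost minimized at $\bar z$ has a multiplier in $L^r$ if and only if the Hoffman constant of the constraints active at $\bar z$ belongs to $L^r$.
\end{corollary}

Recall from \cite{oliveira} that $\beta$-FR requires the Gram determinant of the rows indexed by $I_\beta(t)$ to be bounded away from zero. Condition $\beta$-RC requires this of a subfamily $I_\sharp(t)\subset I_\beta(t)$ that generates the same cone. As $A$ is bounded, the smallest singular value of the family in question is then at least some $\sigma>0$. The next result therefore extends \cite[Theorem 3.2]{oliveira} to arbitrary integral terms.

\begin{proposition}\label{mf}
Let $\beta,\sigma>0$. Suppose that, for a.e. $t$, $|A^\top v|\ge\sigma|v|$ for all $v\ge0$ supported in $I_\beta(t)$. Then (R$_\infty$) holds for every $B$.
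\end{proposition}

\begin{proof}
Clearly $\kappa\le1/\sigma$. Write $u\ge0$ as $v+w$, with $v$ supported in $I_\beta(t)$ and $w$ in its complement. Then $|w|\le y^\top u/\beta$ and $|v|\le(|A^\top u|+\|A\|_\infty|w|)/\sigma$, which gives (\ref{slope}).
\end{proof}

The multipliers of \cite[Theorem 3.1]{oliveira} are supported in $I_\sharp(t)$ instead of $I_0(t)$. That theorem also has an exact form. For a measurable family of index sets $\mathcal I(t)\subset I$, and with $\inf\emptyset=\infty$, let
$$
\kappa_{\mathcal I}(t)=\sup_{p\in A^\top U(t),\,|p|\le1}\ \inf\{|u|:u\ge0,\ u_i=0\mbox{ for }i\notin\mathcal I(t),\ A^\top u=p\}.
$$
Under $\beta$-RC we have $\kappa_{I_\sharp}\le1/\sigma$.

\begin{proposition}\label{relaxed}
Let $B=0$. Then $\kappa_{\mathcal I}\in L^r$ if and only if, for every cost $c$ minimized at $\bar z$, there is $u\in L^r$ with $u\ge0$ and $c+\sum_{i\in\mathcal I(t)}u_ia_i=0$ a.e.
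\end{proposition}

\begin{proof}
The cost $c$ is minimized at $\bar z$ if and only if $-c(t)\in A^\top U(t)$ a.e. Indeed, this inclusion gives $c^\top h\ge0$ a.e. for feasible $h$. Where it fails, Farkas' lemma and scaling give $h(t)$ with $|h|\le1$, $Ah\le y$ and $c^\top h<0$, and we put $h=0$ elsewhere.

If $\kappa_{\mathcal I}\in L^r$, we can therefore choose $u$ pointwise with $|u|\le\kappa_{\mathcal I}|c|$. Conversely, the costs $-\one_{\{y_i=0\}}a_i$ show that, for a.e. $t$, each active row lies in the cone generated by the rows in $\mathcal I(t)$. So $\kappa_{\mathcal I}$ is finite a.e., by Carath\'eodory's theorem. Choose $p(t)$ attaining at least half of the supremum, and take $c=-p$. Then $|u|\ge\kappa_{\mathcal I}/2$ a.e.
\end{proof}

For constant $A$ and $B$, condition (R$_r$) amounts to finitely many scalar tests on the slack.

\begin{proposition}\label{const}
Let $A$ and $B$ be constant, and let $w^1,\dots,w^N$ generate the cone $W=\{w\ge0:A^\top w=0\}$. For any $r$, condition (R$_r$) holds if and only if
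$$
\operatorname*{ess\,inf}_{t\in[\theta,T]}y(t)^\top w^j>0\quad\mbox{whenever }B^\top w^j\ne0\mbox{ and }\theta\in(\tau,T).
$$
\end{proposition}

\begin{proof}
For necessity, put $u=w^j$ in (\ref{slope}). Conversely, for each $\theta$ the tests give $M$ with $|B^\top w|\le My^\top w$ for all $w\in W$, a.e. in $[\theta,T]$. By Hoffman's bound \cite{hoffman}, there is $C$ with $\dist(u,W)\le C|A^\top u|$ for all $u\ge0$. Hence
$$
|B^\top u|\le My^\top u+C(|B|+M\|y\|_\infty)|A^\top u|\quad\forall u\ge0,
$$
which is (b). By (b) and Lemma \ref{kappa}(i), $\kappa$ is finite a.e. It takes only finitely many values, so $\kappa\in L^\infty$.
\end{proof}

In the examples, $T=1$ and $\bar z=0$.

\begin{example}
Let $B=0$ and consider
$$
z_1\le0,\qquad-z_1\le0,\qquad z_2\le0,\qquad z_1+tz_2\le0.
$$
The rows generate $\R\times\R_+$. This cone contains a line, so no linearly independent family generates it, and $\beta$-RC and $\beta$-FR fail for every $\beta$. The first three rows show that $\kappa\le1$. Hence every cost minimized at $\bar z$ has a bounded multiplier.

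Now consider the scalar constraints $z\le\beta$ and $t^\alpha z\le0$, with $\alpha,\beta>0$. Here $\beta$-RC holds with $I_\sharp=\{1\}$, while $\kappa(t)=t^{-\alpha}$. Multipliers exist in $L^r$ for all costs minimized at $\bar z$ exactly when $\alpha r<1$. So the conditions (R$_r$) are all different, and complementarity cannot be added to the conclusion of \cite[Theorem 3.1]{oliveira}.
\end{example}

\begin{example}
Let $g$ be bounded and positive a.e., and consider
$$
0\le z(t)\le g(t)+\int_0^tK(t,s)z(s)\,ds.
$$
Here $A=(-1,1)^\top$, $B=(0,1)^\top$, $y=(0,g)^\top$, $\tau=0$ and $\kappa=1$. By Proposition \ref{const}, (R$_r$) holds exactly when $g$ is essentially bounded away from zero on each $[\theta,1]$ with $\theta>0$.

For $g(t)=t$, every kernel is $\infty$-qualified. Yet the hypothesis of Proposition \ref{mf} fails for every $\beta$, and no feasible point has uniformly positive slack.

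For $g(t)=1-t$, the $\infty$-qualified kernels form a meager set. For instance, if $K=-1$, then feasibility gives $\int_0^tz\,ds\le1-t$, so $\Omega=\{0\}$. With $c=-1$, system (\ref{kkt}) would require $u_2=0$ and $u_1=-1$. On the other hand, $K=0$ is $\infty$-qualified by Corollary \ref{clp}. So the exceptional set in Theorem \ref{generic} can be nonempty.
\end{example}

\section{Duality results}\label{duality}

The dual of (VLP), with variables in $L^r$, is
$$
\begin{array}{ll}
\mbox{maximize} & G(w)=\displaystyle\int_0^Tb(t)^\top w(t)\,dt\\
\mbox{subject to} & A^\top w-\cK^*(B^\top w)=c,\quad w\le0~\mbox{ a.e. in }[0,T],\\
& w\in L^r([0,T];\R^m).
\end{array}
\eqno{\mathrm{(VDP}_r)}
$$
Denote its feasible set by $\Theta_r$. If $z\in\Omega$ has slack $y_z$ and $w\in\Theta_r$, Fubini's theorem gives the weak duality relation
\begin{equation}\label{gap}
F(z)-G(w)=-\int_0^Ty_z^\top w\,dt\ge0.
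\end{equation}

\begin{theorem}[Strong Duality and Complementary Slackness]\label{strong}
Let $1\le r\le\infty$ and let (R$_r$) hold at $\bar z\in\Omega$.
\begin{enumerate}
\item[(i)] $\bar z$ is optimal if and only if (VDP$_r$) has an optimal solution with value $F(\bar z)$.
\item[(ii)] Given $\bar w\in\Theta_r$, both $\bar z$ and $\bar w$ are optimal if and only if $y^\top\bar w=0$ a.e.
\end{enumerate}
If (R$_r$) fails, then (i) is false for some $K$ and $c$, with $b=y+A\bar z-B\cK\bar z$.
\end{theorem}

\begin{proof}
By (\ref{gap}), a function $u\in L^r$ is a multiplier if and only if $-u\in\Theta_r$ and $G(-u)=F(\bar z)$. In that case $\bar z$ and $-u$ are both optimal. So (i) follows from Theorem \ref{suff}, and the last assertion from Theorem \ref{nec}. By (i) and weak duality, $\bar z$ and $\bar w$ are both optimal exactly when $F(\bar z)=G(\bar w)$. As $y^\top\bar w\le0$, relation (\ref{gap}) gives (ii).
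\end{proof}

After the substitution $t\mapsto T-t$, problem (VDP$_\infty$) is itself of the form (VLP). Its cost is $-b(T-t)$, its kernel is $K(T-s,T-t)^\top B(T-s)^\top$, and its matrices and its slack at $\bar w\in\Theta_\infty$ are
$$
\tilde A(t)=\begin{bmatrix}A(T-t)^\top\\-A(T-t)^\top\\ \mathrm{Id}_m\end{bmatrix},\qquad
\tilde B=\begin{bmatrix}\mathrm{Id}_n\\-\mathrm{Id}_n\\0\end{bmatrix},\qquad
\tilde y(t)=\begin{bmatrix}0\\0\\-\bar w(T-t)\end{bmatrix}.
$$
When $B=0$, we take $\tilde B=0$ instead. We say that (R$^*$) holds at $\bar w$ if $(\tilde A,\tilde B,\tilde y)$ satisfies (R$_\infty$).

\begin{theorem}[Converse Duality]\label{converse}
Let $\bar w$ be optimal for (VDP$_\infty$) and let (R$^*$) hold at $\bar w$. Then (VLP) has an optimal solution with value $G(\bar w)$. Conversely, let $B=0$ and $\bar w\in\Theta_\infty$. If this conclusion holds for every $b\in L^\infty$ for which $\bar w$ is optimal, then (R$^*$) holds at $\bar w$.
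\end{theorem}

\begin{proof}
In the original time variable, a bounded multiplier of the reversed problem is a triple $(u^1,u^2,u^3)\ge0$ in $L^\infty$ with
$$
-b+A(u^1-u^2)+u^3-B\cK(u^1-u^2)=0,\qquad\bar w^\top u^3=0\quad\mbox{a.e.}
$$
Given such a triple, $z=u^1-u^2$ lies in $\Omega$ and has slack $u^3$. By (\ref{gap}), $F(z)=G(\bar w)$ and $z$ is optimal. In the other direction, any $z\in\Omega$ with $F(z)=G(\bar w)$ gives the multiplier $(z^+,z^-,y_z)$. It remains to apply Theorem \ref{suff} and Corollary \ref{clp} to the reversed problem.
\end{proof}

For (CLP), this identifies the exact replacement for hypothesis (H) in the converse duality theorem of \cite{oliveira}. That hypothesis forces $A(t)$ to have rank $n$, whereas (R$^*$) holds, for example, for every constant matrix $A$.

Finally, for (CLP) with both problems feasible, qualifications matter only for attainment. The proof is the usual pasting argument for integral functionals (compare \cite[Theorem 14.60]{rw}).

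\begin{proposition}
If $B=0$, $\Omega\ne\emptyset$ and $\Theta_\infty\ne\emptyset$, then $\inf_\Omega F=\sup_{\Theta_\infty}G$.
\end{proposition}

\begin{proof}
Take $z_0\in\Omega$ and $w_0\in\Theta_\infty$. For a.e. $t$, the finite-dimensional linear program with data $A(t),b(t),c(t)$ and its dual are both feasible. So they have solutions $z^*(t)$ and $w^*(t)$ with equal values, which we choose measurably. Let $(z_k,w_k)$ equal $(z_0,w_0)$ on $E_k=\{|z^*|+|w^*|>k\}$, and $(z^*,w^*)$ elsewhere. Then $z_k\in\Omega$, $w_k\in\Theta_\infty$, and
$$
F(z_k)-G(w_k)=\int_{E_k}(c^\top z_0-b^\top w_0)\,dt\to0.
$$
Together with (\ref{gap}), this proves the claim.
\end{proof}

\section{Conclusions}\label{concl}

Condition (R$_r$) characterizes the constraint systems for which the KKT theorem and strong duality hold, with multipliers in $L^r$, for all costs and all bounded Volterra kernels. The active constraints determine the integrability of the multipliers through the function $\kappa$. The inactive ones matter only through the integral term, and only away from the instant $\tau$. For (CLP), the resulting criterion is implied by every constraint qualification that guarantees bounded multipliers.

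We have not described the exceptional kernels that are qualified although (R$_r$) fails, and Theorem \ref{generic} has been proved only for $r=\infty$. These questions, and the corresponding characterization for nonlinear constraints, are left open.

\end{document}
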